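# A Dimension Threshold for Log-Concave Posteriors in the Joint Estimation of Multiple Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gan, Yang, Narisetty and Liang estimate $K$ sparse precision matrices by the mode of a spike and slab posterior, which a spectral norm constraint makes log-concave. We ask whether such a posterior can be as accurate as its mode. With $p$ variables, $n$ observations per class and edges of fixed strength, the answer changes at $n\asymp\sqrt p$. For $n\ge C\sqrt p$, we construct a log-concave posterior that attains the optimal $\ell_\infty$ rate $\sqrt{\log(pK)/n}$. For $n\le c\sqrt p$, every log-concave posterior on the constrained space is inconsistent, however many classes share the graph. We also determine the best spectral norm rate of log-concave posteriors for graphs of bounded degree.

## 1 Introduction

A Gaussian graphical model encodes conditional independence by the zeros of a precision matrix. When several classes of observations share a graph but differ in their edge weights, a joint analysis can combine their evidence about that graph.

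Gan, Yang, Narisetty and Liang [11] do this with a group version of the spike and slab Lasso prior [15]. The induced penalty is non-convex. Following [13, 10], they bound the spectral norms of the precision matrices, so that the curvature of the likelihood dominates the concavity of the penalty. They study the posterior mode, for which they state an $\ell_\infty$ rate of $\sqrt{(\log p)/n}$ with $p$ nearly exponential in $n$. They set the full posterior aside because of the cost of sampling.

Their convexity theorem, however, says that the full posterior is log-concave, which is the standard condition for tractable sampling. This suggests a question. *Can a posterior made log-concave in this way share the entrywise accuracy of its mode, and do additional classes help it to do so?*

In this paper, we answer the question for all priors with log-concave posteriors, allowing arbitrary dependence across edges and classes. For edges of fixed strength, the best $\ell_\infty$ error jumps from the optimal rate to a constant as $p$ crosses the order $n^2$, with no logarithmic gap between the two regimes. The threshold involves the size $n$ of one class, rather than the total sample size $nK$. A retuned version of the prior in [11] is consistent for bounded degree when $p=o(n^2)$.

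Section 2 describes the priors. Section 3 states the guarantees and compares them with earlier work. Proofs are in the Supplementary Material.

## 2 Method

Class $k\in\{1,\dots,K\}$ provides $n$ independent observations from $N_p(0,(\Theta^0_k)^{-1})$, with sample second moment matrix $S_k$. The classes are independent. Write $\boldsymbol\Theta=(\Theta_1,\dots,\Theta_K)$ and $\boldsymbol\theta_{ij}=(\theta_{1,ij},\dots,\theta_{K,ij})$. Tuples carry the inner product $\langle\boldsymbol\Theta,\boldsymbol\Theta'\rangle=\sum_k\operatorname{tr}(\Theta_k\Theta'_k)$ and its norm $\|\cdot\|_F$. The parameter space of [11] is
$$\Omega=\{\boldsymbol\Theta:\ 0\prec\Theta_k\preceq BI\text{ for all }k\}.$$

### 2.1 Bayesian Formulation

A probability measure $\mu$ is log-concave if
$$\mu\big((1-\delta)\mathcal A+\delta\mathcal H\big)\ge\mu(\mathcal A)^{1-\delta}\mu(\mathcal H)^\delta,\qquad 0\le\delta\le1,\tag{2.1}$$
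for all nonempty Borel sets $\mathcal A,\mathcal H$. This holds for any log-concave density on an affine subspace [6]. A *log-concave posterior* $\Pi(\cdot\mid\boldsymbol Y)$ is one that is log-concave for every data set. Its prior may depend on $n,p,K$, but not on the data.

Our constructions have the form
$$\Pi(d\boldsymbol\Theta\mid\boldsymbol Y)\propto\exp\Big\{-n\Big[\tfrac12\langle\boldsymbol S,\boldsymbol\Theta\rangle+V(\boldsymbol\Theta)\Big]\Big\}\,1_\Omega(\boldsymbol\Theta)\,d\boldsymbol\Theta .\tag{2.2}$$
The prior density is thus proportional to $e^{-n(V-f)}1_\Omega$, where $f(\boldsymbol\Theta)=-\frac12\sum_k\log\det\Theta_k$.

A *penalty prior* takes
$$V=f+P_\varphi,\qquad P_\varphi(\boldsymbol\Theta)=\sum_{i<j}\varphi(\|\boldsymbol\theta_{ij}\|_1).\tag{2.3}$$
Here $\varphi$ is concave and nondecreasing, and $\varphi'$ is Lipschitz with constant $1/(2KB^2)$. We write $\lambda=\varphi'(0)$. The choice $\varphi(x)=\lambda x$ gives the Bayesian graphical Lasso [18] on $\Omega$.

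The prior of [11] has spike scale $v_0$, slab scale $v_1$ and slab weight $p_1$, and is raised to a power $\alpha$. It corresponds to
$$\varphi'(x)=\lambda_1+\frac{\lambda_0-\lambda_1}{1+\pi_0\,e^{n(\lambda_0-\lambda_1)x/\alpha}},\qquad \lambda_j=\frac{\alpha}{nv_j},\quad \pi_0=\frac{p_1v_0^K}{(1-p_1)v_1^K}.\tag{2.4}$$
Since $|\varphi''|\le\alpha/(4nv_0^2)$, their convexity condition $B^2<2nv_0^2/(\alpha K)$ implies our Lipschitz condition. Their exponential prior on the diagonal adds a linear term to $V$. We omit it, since a slope of order $\sqrt{(\log p)/n}$, as they require, changes only a constant in (S.2) below.

### 2.2 A Linearized Prior

Posterior draws are dense. Heuristically, their non-edge entries have size $1/(n\lambda)$ and form a matrix of spectral norm $\sqrt p/(n\lambda)$. This matrix enters $f$ at second order and disturbs the remaining entries. We remove that effect by making the log determinant linear in the noise.

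Fix $M\ge3$ and $B\ge2M$, and put $\kappa=256M^4B^2$. Let $\psi'(x)=(2\lambda-x/(2KB^2))_+$, so that $\psi$ is a minimax concave penalty [20]. The *linearized prior* takes
$$V(\boldsymbol\Theta)=\min_{\boldsymbol X+\boldsymbol W=\boldsymbol\Theta}\Big\{f(\boldsymbol X)+\langle\nabla f(\boldsymbol X),\boldsymbol W\rangle+P_\psi(\boldsymbol X)+\lambda\sum_{k,\,i<j}|w_{k,ij}|+\kappa\|\boldsymbol W\|_F^2\Big\}.\tag{2.5}$$
The minimum is over symmetric matrices with $I/(2M)\preceq X_k\preceq BI$, $\operatorname{diag}W_k=0$ and $\|W_k\|_2\le1/\kappa$. It is $+\infty$ if no such decomposition exists.

**Theorem 1** *The functions (2.3) and (2.5) are strongly convex on $\Omega$ with modulus $1/(16B^2)$. Both priors therefore have log-concave posteriors.*

## 3 Theoretical Guarantees

**Notations:** For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry, $\|\cdot\|_2$ the spectral norm and $|||\cdot|||_\infty$ the largest absolute row sum. For tuples we take the maximum over classes. The Euclidean norm of a vector is $|\cdot|$. The matrix $D_{\mathcal S}$ keeps the entries of $D$ indexed by $\mathcal S$ and sets the others to zero. Throughout, $p\ge3$ and
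$$L=\log(pK),\qquad\varepsilon=\sqrt{L/n},\qquad\rho=(\sqrt p/n)^{1/2}.$$

### 3.1 Conditions

Let $\mathcal S$ be the union of the supports of the $\Theta_k^0$, and let $\Sigma_k=(\Theta^0_k)^{-1}$. For $0\le\beta\le1/2$, the class $\mathcal G(\beta)$ is defined by three conditions.

(A.1) Every row of $\mathcal S$ has at most $d$ elements, and the eigenvalues of each $\Theta^0_k$ lie in $[1/M,M]$.

(A.2) For each $k$, $|||\Sigma_k|||_\infty\le M$, and $\|D\|_\infty\le M\|(\Sigma_kD\Sigma_k)_{\mathcal S}\|_\infty$ for all symmetric $D$ supported on $\mathcal S$.

(A.3) Every edge $(i,j)\in\mathcal S$, $i\ne j$, satisfies $K^{-1}\|\boldsymbol\theta^0_{ij}\|_1\ge\beta$.

Condition (A.2) bounds the usual covariance and inverse Hessian constants of [14, 11]. The incoherence constant $\iota$ is the smallest number such that
$$\|(\Sigma_kD\Sigma_k)_{\mathcal S^c}\|_\infty\le\iota\,\|(\Sigma_kD\Sigma_k)_{\mathcal S}\|_\infty$$
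for all such $k$ and $D$. By (A.2), $\iota\le M^3$. We need $\iota$ to be small only for weak signals.

### 3.2 Estimation Accuracy

**Theorem 2** *Let $\boldsymbol\Theta^0\in\mathcal G(\beta)$ and $\log K\le p^{1/6}$. There are constants $c,C>0$, depending only on $M$ and $B$, with the following property. With probability at least $1-1/(pK)$ over the data, the bounds below have posterior probability at least $1-1/(pK)$.*

*(a) Take the linearized prior with $\lambda=\beta/(6B^2)$. If $\beta\ge C\rho$ and $d\varepsilon\le c$, then*
$$\|\boldsymbol\Theta-\boldsymbol\Theta^0\|_\infty\le C\varepsilon,\qquad\|\boldsymbol\Theta-\boldsymbol\Theta^0\|_2\le C\Big(\frac{\sqrt p}{n\beta}+d\varepsilon\Big).$$

*(b) Take a penalty prior, and put $r_0=\sqrt p/(n\lambda)$ and $b=\varphi'(K(\beta-2M\lambda)_+)$. If*
$$\lambda\le1,\qquad\varepsilon+r_0\le c\lambda,\qquad d(b+\varepsilon+r_0)\le c,\qquad\iota b\le\lambda/2,$$
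*then*
$$\|\boldsymbol\Theta-\boldsymbol\Theta^0\|_\infty\le C(b+\varepsilon+r_0^2),\qquad\|\boldsymbol\Theta-\boldsymbol\Theta^0\|_2\le C\big(r_0+d(b+\varepsilon)\big).$$

**Remark.** Part (b) covers the prior of [11]. Let $d$ be bounded and $\beta/\rho$ be sufficiently large. In (2.4), choose
$$\lambda_0=\frac{\beta}{8B^2\log(\beta/\rho)},\qquad\lambda_1=\varepsilon,\qquad\alpha=nKB^2\lambda_0^2,\qquad\pi_0=1.$$
Their convexity condition then holds, $\lambda\asymp\lambda_0$, and $b\le\varphi'(K\beta/2)\le\varepsilon+\lambda_0\rho^2/\beta^2$. As $\varepsilon\le2\rho$, the conditions of (b) hold without any incoherence assumption. The spectral error is $O\big(\varepsilon+\frac{\sqrt p}{n\beta}\log\frac\beta\rho\big)$, which for fixed $\beta$ tends to zero whenever $p=o(n^2)$.

### 3.3 Limits of Structure Recovery

Our lower bounds use graphs of degree one. A *signed matching* $\omega=(\mathcal M,\xi)$ consists of $\lfloor p/2\rfloor$ disjoint edges and a sign $\xi_{k,e}\in\{\pm1\}$ for each class $k$ and edge $e\in\mathcal M$. Let $\Theta_k^\omega$ have unit diagonal, entries $\beta\xi_{k,e}$ on $\mathcal M$, and zeros elsewhere. The $2\times2$ block structure shows that $\boldsymbol\Theta^\omega\in\mathcal G(\beta)$ with $d=2$, $M=3$ and $\iota=0$.

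Below, $0<\beta\le1/2$, and $\mathbb E$ averages over a uniformly random $\omega$ and data generated from $\boldsymbol\Theta^\omega$. Define the signed average edge weight
$$O_\omega(\boldsymbol\Theta)=\frac1m\sum_{k}\sum_{e\in\mathcal M}\xi_{k,e}\theta_{k,e},\qquad m=K\lfloor p/2\rfloor .$$
Its true value is $\beta$.

**Theorem 3** *There is an absolute constant $c>0$ such that the following holds for every $K$ and every log-concave posterior supported on $\Omega$. If $0<s\le B$ and $1+n\beta B\le c(s/B)^4\sqrt p$, then*
$$\mathbb E\,\Pi\big(O_\omega(\boldsymbol\Theta)\ge s\mid\boldsymbol Y\big)\le5\exp\Big(-\frac{ps^2}{600B^2}\Big).$$

For fixed $\beta,B$ and $n=o(\sqrt p)$, a posterior draw therefore retains at most a vanishing fraction of the true signal. The next result does not require support on $\Omega$.

**Theorem 4** *There are absolute constants $c,C>0$ such that, for every $K$ and every log-concave posterior,*
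$$\mathbb E\,\Pi\Big(\|\boldsymbol\Theta-\boldsymbol\Theta^\omega\|_2\le c\min\Big\{\beta,\frac{\sqrt p}{n\beta}\Big\}\ \Big|\ \boldsymbol Y\Big)\le Ce^{-cp}.$$

Call a radius $r$ *attainable* over a class if some log-concave posterior on $\Omega$ gives expected mass at least $3/4$ to the ball of radius $r$ about $\boldsymbol\Theta^0$, for every $\boldsymbol\Theta^0$ in the class.

**Corollary 5** *Fix $M\ge3$ and $B\ge2M$. Let $p$ be sufficiently large and $\log K\le p^{1/6}$.*

*(a) Fix $\beta\in(0,1/2]$ and let $2\le d\le c/\varepsilon$. The best attainable $\ell_\infty$ radius over $\mathcal G(\beta)$ has order*
$$\sqrt{\frac{\log(pK)}{n}}\quad\text{if } n\ge C\sqrt p,\qquad\qquad 1\quad\text{if } n\le c\sqrt p .$$

*(b) Fix $d\ge2$ and let $n\ge C\sqrt p$. Uniformly in $\beta\in[0,1/2]$, the best attainable spectral radius over $\mathcal G(\beta)\cap\{\iota\le1/2\}$ has order*
$$\sqrt{\frac{\log(pK)}{n}}+\min\Big\{\frac{p^{1/4}}{\sqrt n},\ \frac{\sqrt p}{n\beta}\Big\}.$$

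*The constants depend only on the fixed quantities.*

**Remark.** The hard instances are statistically easy. If $n\ge C\beta^{-2}\log(pK)$, thresholding the $S_k$ identifies $\omega$ with high probability. Hence the posterior under the uniform prior on signed matchings, which is not log-concave, concentrates on the truth. The graphical Lasso also has $\ell_\infty$ error $O(\varepsilon)$ here [14], although it is the mode of a posterior covered by Theorem 3.

**Remark.** The bounds in Theorems 3 and 4 can be summed over $e^{c'p}$ priors. They therefore persist under any data-driven selection from, or mixture over, a grid of that size. This includes tuning by BIC as in [11]. The variation of signs across classes matters: identical classes could be pooled by a log-concave prior.

### 3.4 Comparisons with Existing Works

The closest negative result is Theorem 7 of Castillo, Schmidt-Hieber and van der Vaart [8]. It shows that the Lasso posterior for normal means spreads much further in $\ell_2$ than its mode. Bhattacharya et al. [5] treat other shrinkage priors, and Agapiou and Wang [1] give a lower bound for all Gaussian priors over Besov classes. Theorem 3 covers all log-concave posteriors on $\Omega$ and gives entrywise inconsistency. This has no counterpart in the unconstrained normal means model, where even a flat prior attains the optimal $\ell_\infty$ rate in every dimension.

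For unknown graphs, Banerjee and Ghosal [4] and Sagar et al. [16] prove contraction in Frobenius norm, in a regime with $p\log p=o(n)$. The operator norm results of [3, 19] allow $p\gg n$, but build a banded or decomposable graph into the prior. Theorem 2 treats an unknown graph with $p$ up to order $n^2$. The guarantees of [13, 10, 11] concern point estimates.

Several ingredients are borrowed. Convexity through a spectral constraint is due to Loh and Wainwright [13], and our expansion of the inverse follows [14]. Minimizing over a sparse and a dense component, as in (2.5), recalls the lava penalty [9]. The interpolation in our lower bounds is the device behind Borell's lemma [6].

We do not determine the constant in the threshold, the best $\ell_\infty$ rate when $\beta\ll\rho$, or the sharp dependence of the spectral rate on a growing degree.

## References

[1] S. Agapiou and S. Wang. Laplace priors and spatial inhomogeneity in Bayesian inverse problems. arXiv:2112.05679.

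[2] D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.

[3] S. Banerjee and S. Ghosal. Posterior convergence rates for estimating large precision matrices using graphical models. *Electron. J. Stat.*, 2014.

[4] S. Banerjee and S. Ghosal. Bayesian structure learning in graphical models. *J. Multivariate Anal.*, 2015.

[5] A. Bhattacharya, D. Dunson, D. Pati and N. Pillai. Sub-optimality of some continuous shrinkage priors. arXiv:1605.05671.

[6] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.

[7] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

[8] I. Castillo, J. Schmidt-Hieber and A. van der Vaart. Bayesian linear regression with sparse priors. *Ann. Statist.*, 2015.

[9] V. Chernozhukov, C. Hansen and Y. Liao. A lava attack on the recovery of sums of dense and sparse signals. *Ann. Statist.*, 2017.

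[10] L. Gan, N. Narisetty and F. Liang. Bayesian regularization for graphical models with unequal shrinkage. *J. Amer. Statist. Assoc.*, 2019.

[11] L. Gan, X. Yang, N. Narisetty and F. Liang. Bayesian joint estimation of multiple graphical models. *NeurIPS*, 2019.

[12] R. Latała. Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.*, 2005.

[13] P.-L. Loh and M. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.*, 2017.

[14] P. Ravikumar, M. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.*, 2011.

[15] V. Ročková and E. George. The spike-and-slab Lasso. *J. Amer. Statist. Assoc.*, 2018.

[16] K. Sagar, S. Banerjee, J. Datta and A. Bhadra. Precision matrix estimation under the horseshoe-like prior-penalty dual. arXiv:2104.10750.

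[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] H. Wang. Bayesian graphical Lasso models and efficient posterior computation. *Bayesian Anal.*, 2012.

[19] R. Xiang, K. Khare and M. Ghosh. High dimensional posterior convergence rates for decomposable graphical models. *Electron. J. Stat.*, 2015.

[20] C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*, 2010.

# Supplementary Material

## 1 Proofs of the Main Results

### 1.1 Proof of Theorem 1

On $\Omega$, the second derivative of $f$ in direction $\boldsymbol H$ is at least $\|\boldsymbol H\|_F^2/(2B^2)$. Along the same line, the derivative of $\varphi(\|\boldsymbol\theta_{ij}\|_1)$ can only jump upward, because $\varphi'\ge0$. Between jumps, its second derivative is at least
$$-\frac{\|\boldsymbol h_{ij}\|_1^2}{2KB^2}\ge-\frac{|\boldsymbol h_{ij}|^2}{2B^2}.$$
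Summing over $i<j$ shows that $f+P_\varphi$ has modulus $1/(4B^2)$. The same holds for $f+P_\psi$.

In (2.5), the second derivative of $\langle\nabla f(\boldsymbol X),\boldsymbol W\rangle=-\frac12\sum_k\operatorname{tr}(X_k^{-1}W_k)$ in direction $(\boldsymbol H,\boldsymbol J)$ is at least
$$-\frac{8M^3}{\kappa}\|\boldsymbol H\|_F^2-4M^2\|\boldsymbol H\|_F\|\boldsymbol J\|_F\ \ge\ -\frac{\|\boldsymbol H\|_F^2}{8B^2}-\frac\kappa4\|\boldsymbol J\|_F^2 .$$
The objective in (2.5) therefore has curvature at least
$$\frac{\|\boldsymbol H\|_F^2+\|\boldsymbol J\|_F^2}{8B^2}\ge\frac{\|\boldsymbol H+\boldsymbol J\|_F^2}{16B^2}.$$
It stays jointly convex after subtracting $\|\boldsymbol X+\boldsymbol W\|_F^2/(32B^2)$, and partial minimization preserves convexity. ∎

### 1.2 Proof of Theorem 2

We restrict the posterior to a convex neighborhood of the truth (Step 1). We show that the restricted measure stays away from the boundary (Steps 2 and 3), and then remove the restriction (Step 4).

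We use the following isoperimetric inequality [2, 7]. If $\mu$ has a density on a convex set whose negative logarithm is strongly convex with modulus $a$, then the Euclidean $s$-neighborhood $\mathcal A^s$ of any Borel set $\mathcal A$ satisfies
$$\mu(\mathcal A^s)\ge\Phi\big(\Phi^{-1}(\mu(\mathcal A))+s\sqrt a\big).\tag{S.1}$$
Here $\Phi$ is the standard normal distribution function. By Theorem 1, this applies with $a=n/(16B^2)$ to the posterior and to its conditional laws on convex slices.

Put $r_0=\sqrt p/(n\lambda)$ in both cases. In case (a) set $b=r_1=0$, and in case (b) set $r_1=r_0$. The bound on $K$ gives $L\le4p^{1/6}$ and $\varepsilon\le2\rho$. Thus both cases satisfy
$$b\le\lambda\le1,\qquad\varepsilon+r_0\le c\lambda,\qquad d(b+\varepsilon+r_1)\le c,\qquad\iota b\le\lambda/2 .$$
In particular, $n\lambda^2\ge\sqrt p$. Within this proof, $C$ denotes constants depending only on $M,B$. We choose $A$ large relative to these constants, and then $c$ small relative to $A$.

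Let $N_k=S_k-\Sigma_k$. Bernstein's inequality and the standard sample covariance bound [17] give, with probability at least $1-1/(pK)$,
$$\|N_k\|_\infty\le C\varepsilon,\qquad\|N_k\|_2\le C(\sqrt{p/n}+p/n)\qquad\text{for all }k.$$
Fix such data.

**Step 1. The local form of the posterior.** Write $\Delta_k=\Theta_k-\Theta_k^0=D_k+W_k$, with $D_k$ supported on $\mathcal S$ and $W_k$ on $\mathcal S^c$. Define
$$q=d(b+\varepsilon)^2+r_1^2,\qquad u=r_0+\sqrt d\,(b+\varepsilon),\qquad t=b+A^3(\varepsilon+q),$$
$$\mathcal D_k=\{D:\|(\Sigma_kD\Sigma_k)_{\mathcal S}\|_\infty\le t\},\qquad\mathcal W=\{W:\|W\|_\infty\le A\varepsilon,\ \|W\|_2\le Au\}.$$
Let $\mathcal C$ be the set where $D_k\in\mathcal D_k$ and $W_k\in\mathcal W$ for all $k$. The assumptions give
$$\varepsilon+q\le3c\lambda,\quad d(\varepsilon+q)\le2c,\quad u\le2c,\quad t\le2\lambda,\quad\sqrt d\,t\le CA^3u,\quad dt^2\le C(\varepsilon+q).$$

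We now drop the class index. On $\mathcal C$ we have $\|D\|_\infty\le Mt$ and $|||D|||_\infty+\|W\|_2\le1/(2M)$. Hence $\Theta$ and $X=\Theta^0+D$ have spectra in $[1/(2M),B]$, and a Neumann series gives $|||X^{-1}|||_\infty\le2M$.

Let $U=\frac12\langle\boldsymbol S,\boldsymbol\Theta\rangle+V$. Set $G_{ij}=\partial U/\partial\theta_{ij}$ for $i\ne j$, and $G_{ii}=2\,\partial U/\partial\theta_{ii}$. With $h=CA^2(\varepsilon+q)$, we claim that almost everywhere on $\mathcal C$,
$$\|(G-\Sigma D\Sigma)_{\mathcal S}\|_\infty\le b+h,\tag{S.2}$$
$$G_{\mathcal S^c}=\lambda\operatorname{sign}(W)+N_{\mathcal S^c}+E,\qquad\|E\|_\infty\le\iota t+h\le\tfrac23\lambda,\qquad\|E\|_F\le CA^3\sqrt p\,u.\tag{S.3}$$

*Case (b).* Here $G$ is $S-\Theta^{-1}$ plus the penalty derivative, and
$$\Theta^{-1}=\Sigma-\Sigma\Delta\Sigma+R,\qquad R=\Sigma\Delta\Theta^{-1}\Delta\Sigma.\tag{S.4}$$
The columns of $\Delta$ have length at most $M\sqrt d\,t+Au$. By (A.2),
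$$\|R\|_\infty\le C(dt^2+A^2u^2)\le CA^2(\varepsilon+q),\qquad\|\Sigma W\Sigma\|_\infty\le M^2A\varepsilon .$$
Also $\|\Sigma-\Theta^{-1}\|_F\le2M^2\|\Delta\|_F\le CA^3\sqrt p\,u$.

On edges, $\|\boldsymbol\theta_{ij}\|_1\ge K(\beta-2M\lambda)_+$, so the penalty slope is at most $b$. On non-edges, the slope differs from $\lambda$ by at most $K^{-1}\|\boldsymbol\theta_{ij}\|_1\le A\varepsilon$. The squares of these differences sum to at most $K^{-1}\sum_k\|W_k\|_F^2\le pA^2u^2$. This proves the claim in case (b).

*Case (a).* We first show that $(\boldsymbol X,\boldsymbol W)$ attains the minimum in (2.5). It is feasible, since $Au\le1/\kappa$. Perturb it to $(\boldsymbol X-s\boldsymbol J,\boldsymbol W+s\boldsymbol J)$, where $\boldsymbol J$ has zero diagonals. The smooth terms have derivative
$$\sum_k\operatorname{tr}\big[(2\kappa W_k-\tfrac12X_k^{-1}W_kX_k^{-1})J_k\big]\ \ge\ -CA\varepsilon\sum_{k,\,i<j}|J_{k,ij}|.$$
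On edges, $\|\boldsymbol x_{ij}\|_1>4KB^2\lambda$, so $\psi$ is flat and the two penalties contribute $\lambda|J_{k,ij}|$. On non-edges they contribute at least $(2\lambda-\lambda)|J_{k,ij}|$. The one-sided derivative is thus nonnegative, and convexity gives optimality.

It follows that
$$G=S-X^{-1}+X^{-1}WX^{-1}\ \text{ on }\mathcal S,\qquad G=S-X^{-1}+\lambda\operatorname{sign}(W)+4\kappa W\ \text{ on }\mathcal S^c .$$
Apply (S.4) to $X$, with $D$ in place of $\Delta$. The entries of the remainder are now at most $Cdt^2\le C(\varepsilon+q)$, and $\|\Sigma-X^{-1}\|_F\le CA^3\sqrt p\,u$. The terms linear in $W$ have entries at most $CA\varepsilon$, and $\|W\|_F\le A\sqrt p\,u$. This proves the claim in case (a).

**Step 2. Entries on the graph.** Under $\Pi(\cdot\mid\mathcal C,\boldsymbol Y)$, condition on everything except $D=D_k$. Its density on $\mathcal D_k$ is proportional to $e^{-n(\Psi+g)}$, where $\Psi(D)=\frac14\operatorname{tr}(D\Sigma D\Sigma)$. By (S.2), $g$ is $(b+h)$-Lipschitz for the norm $\frac12\sum_{i,j}|D_{ij}|$. Extend $g$ with the same constant to all symmetric matrices supported on $\mathcal S$, by McShane's extension. Let $Q$ be the resulting probability measure, so that the conditional law is $Q(\cdot\mid\mathcal D_k)$.

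For $(i,j)\in\mathcal S$, let $J=e_ie_j^T+e_je_i^T$. Then
$$\Psi(D-sJ)\le\Psi(D)-s(\Sigma D\Sigma)_{ij}+M^2s^2 .$$
Translation invariance of Lebesgue measure gives
$$\mathbb E_Q\,e^{ns(\Sigma D\Sigma)_{ij}}\le\exp\{nM^2s^2+n|s|(b+h)\}\qquad\text{for all real }s.$$
Since $h\le A^3(\varepsilon+q)/4$, Chernoff's bound and a union bound yield
$$Q\big(\|(\Sigma D\Sigma)_{\mathcal S}\|_\infty>t-A^3\varepsilon/2\big)\le2p^2e^{-A^6L/(64M^2)}\le\frac1{8K}.$$
The complementary event lies in $\mathcal D_k$, so the same bound holds for $Q(\cdot\mid\mathcal D_k)$.

**Step 3. Entries off the graph.** Now condition on everything except $W=W_k$, and put $x=n\lambda W$ and $a=N_{\mathcal S^c}/\lambda$. By (S.3), the density of $x$ on $n\lambda\mathcal W$ is proportional to
$$\exp\Big\{-\sum_e(|x_e|+a_ex_e)-g(x)\Big\},$$
where $e$ ranges over the non-edges. Here $\|a\|_\infty\le1/12$, and $\nabla g$ lies in the symmetric convex body
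$$\{v:\|v\|_\infty\le2/3,\ |v|\le\ell\},\qquad\ell=CA^3\sqrt p\,u/\lambda .$$
McShane's extension, for the norm given by the support function of this body, extends $g$ to the whole space and preserves both gradient bounds. Call the extended law $Q$. Lemma 6 gives
$$\mathbb E_Q\|W\|_2\le\frac{C}{n\lambda}\big(\sqrt p+\|a\|_2+p\|a\|_\infty^3+\ell\big).$$
Using $n\lambda^2\ge\sqrt p$ and $L\le4p^{1/6}$, we have
$$\|a\|_2\le\frac{\|N\|_2+d\|N\|_\infty}{\lambda}\le C\Big(\sqrt p+\frac{d\varepsilon}\lambda\Big),\qquad p\|a\|_\infty^3\le Cp^{1/4}L^{3/2}\le C\sqrt p .$$
Moreover, $d\varepsilon/(n\lambda^2)\le\sqrt d\,\varepsilon$ and $\ell/(n\lambda)=CA^3ur_0/\lambda\le u$. Hence $\mathbb E_Q\|W\|_2\le Cu\le Au/16$.

Lemma 6 also gives $Q(\|W\|_\infty>A\varepsilon/4)\le p^2e^{-AL/16}\le1/4$, since $\lambda\ge\varepsilon$. By Markov's inequality, $Q(W\in\mathcal W/4)\ge1/2$. The same then holds for the actual conditional law $Q(\cdot\mid W\in\mathcal W)$.

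That law is strongly log-concave, and $\mathcal W/2$ contains the $A\varepsilon/4$-neighborhood of $\mathcal W/4$. By (S.1), its mass outside $\mathcal W/2$ is at most $e^{-A^2L/(512B^2)}\le1/(8K)$.

**Step 4. Removing the restriction.** Let $\mathcal C_0$ be the set where $\|(\Sigma_kD_k\Sigma_k)_{\mathcal S}\|_\infty\le t-A^3\varepsilon/2$ and $W_k\in\mathcal W/2$ for all $k$. Steps 2 and 3 give $\Pi(\mathcal C_0\mid\boldsymbol Y)\ge\frac34\Pi(\mathcal C\mid\boldsymbol Y)>0$.

The $A\varepsilon/2$-neighborhood of $\mathcal C_0$ lies in $\mathcal C$. Put $z=\Phi^{-1}(\Pi(\mathcal C_0\mid\boldsymbol Y))$ and $v=A\sqrt L/(8B)\ge2$. Then (S.1) gives
$$\Phi(z+v)\le\Pi(\mathcal C\mid\boldsymbol Y)\le\tfrac43\Phi(z).$$
The ratio $\Phi(z+v)/\Phi(z)$ decreases in $z$ and exceeds $4/3$ at $z=0$. So $z>0$, and $\Pi(\mathcal C\mid\boldsymbol Y)\ge\Phi(v)\ge1-1/(pK)$.

On $\mathcal C$, the entrywise error is at most $Mt+A\varepsilon=O(b+\varepsilon+r_1^2)$. The spectral error is at most $dMt+Au=O(r_0+d(b+\varepsilon))$. ∎

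### 1.3 Proof of Theorem 3

We generate all data sets from common standard Gaussian $n\times p$ matrices $Z_k$, by setting $Y_k^\omega=Z_kT_k^\omega$ with $T_k^\omega=(\Theta_k^\omega)^{-1/2}$. The index $\omega=0$ denotes $T_k^0=I$. Let $\Pi_\omega$ be the posterior given $\boldsymbol Y^\omega$, and let $S_k^\omega$ be the corresponding second moment matrices.

By a chi-square bound, $\sum_k\operatorname{tr}S_k^0\le2pK$ except with probability $e^{-p/8}$. Fix such $Z$. Since $\|T^\omega_k-I\|_2\le\beta$ and $\|T_k^\omega\|_2\le3/2$, the nuclear norm of $S_k^\omega-S_k^{\omega'}$ is at most $6\beta\operatorname{tr}S^0_k$.

The density $d\Pi_{\omega'}/d\Pi_\omega$ is proportional to $\exp\{\frac n2\langle\boldsymbol S^\omega-\boldsymbol S^{\omega'},\boldsymbol\Theta\rangle\}$. Suppose every point of $\mathcal A$ is within spectral distance $\eta$ of every point of $\mathcal H$. Between such points, the logarithm of this density changes by at most $6n\beta\eta pK\le18n\beta\eta m$. Therefore
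$$\Pi_{\omega'}(\mathcal H)\ge e^{-18n\beta\eta m}\,\Pi_\omega(\mathcal H)\,\Pi_{\omega'}(\mathcal A).$$
Combining this with (2.1) and $\Pi_\omega(\mathcal H)^\delta\ge\Pi_\omega(\mathcal H)$ gives
$$\Pi_{\omega'}\big((1-\delta)\mathcal A+\delta\mathcal H\big)\ge e^{-18\delta n\beta\eta m}\,\Pi_\omega(\mathcal H)\,\Pi_{\omega'}(\mathcal A).\tag{S.5}$$

Apply Lemma 7 with $\mu=\Pi_0$, $\mathcal A_0=\Omega$, $R=B$, $\gamma=s/B$ and $\sigma=19B/(\gamma\sqrt p)$. On $\Omega$ we have $\sum_{i<j}K^{-1}|\boldsymbol\theta_{ij}|^2\le pB^2/2$. So there are at most $pB^2/\sigma^2\le\gamma^2p^2/360$ bad pairs. For small $c$, the number $\delta=76/(\gamma^2\sqrt p)$ satisfies $\delta\le1$ and $18\delta n\beta B\le\gamma^2/200$.

The set $\mathcal H=\Omega\cap\{O_\omega\ge s\}$ is contained in the set $\mathcal H_\omega$ of Lemma 7, and we may take $\eta=B$. Except for a fraction $2e^{-\gamma^2p/300}$ of the $\omega$, the lemma and (S.5) give
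$$e^{-\gamma^2m/100}\ge\tfrac12e^{-\gamma^2m/200}\,\Pi_\omega(\mathcal H).$$
Since $m\ge p/3$, this yields $\Pi_\omega(\mathcal H)\le2e^{-\gamma^2p/600}$. Adding the two exceptional probabilities finishes the proof. ∎

### 1.4 Proof of Theorem 4

We may assume that $p$ exceeds an absolute constant. Keep the coupling and the event for $Z$ from Section 1.3. Let $r=c\min\{\beta,\sqrt p/(n\beta)\}$, and let $\mathcal B_\omega$ be the spectral ball of radius $r$ about $\boldsymbol\Theta^\omega$. Call $\omega$ *successful* if $\Pi_\omega(\mathcal B_\omega)\ge e^{-m/4000}$. It suffices to show that at most a fraction $2e^{-p/2700}$ of the $\omega$ are successful.

Fix a successful $\omega'$, if there is one. Apply Lemma 7 with
$$\mu=\Pi_{\omega'},\qquad\mathcal A_0=\mathcal B_{\omega'},\qquad s=\beta/2,\qquad R=3\beta/2,\qquad\sigma=81r/\sqrt p .$$
Then $\gamma=1/3$, $\delta=648r/(\beta\sqrt p)\le1$ and $\mathcal B_\omega\subset\mathcal H_\omega$. On $\mathcal A_0$, the sum of $K^{-1}|\boldsymbol\theta_{ij}|^2$ over pairs outside the matching of $\omega'$ is at most $pr^2/2$. Hence there are at most $p/2+p^2/6561\le p^2/3240$ bad pairs, as the lemma requires.

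Take $\eta=3\beta$ in (S.5). For small $c$, $18\delta n\beta\eta\le1/2000$. A successful $\omega$ that satisfies the conclusion of Lemma 7 would give
$$e^{-m/900}\ge e^{-m/2000}\cdot e^{-m/4000}\cdot\tfrac12e^{-m/4000}=\tfrac12e^{-m/1000},$$
which is false for large $m$. Every successful $\omega$ therefore lies in the exceptional set of the lemma. ∎

### 1.5 Proof of Corollary 5

Consider the $pK$ tuples obtained from $(I,\dots,I)$ by raising one diagonal entry by $c\varepsilon$. They lie in $\mathcal G(\beta)$ and have $\iota=0$. Their pairwise Kullback–Leibler divergences are $O(c^2L)$. Fano's inequality, applied to a posterior draw, gives a lower bound of order $\varepsilon$ in both norms when $\varepsilon\le1$.

For (a) with $n\ge C\sqrt p$, Theorem 2(a) matches this bound. For $n\le c\sqrt p$, use Theorem 3 with $s=\beta/2$, because $\|\boldsymbol\Theta-\boldsymbol\Theta^\omega\|_\infty\le\beta/2$ implies $O_\omega\ge\beta/2$. The radius $B$ is always attainable.

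For (b), Theorem 4 with strength $\max(\beta,\rho)$ gives the lower bound $c\min(\rho,\rho^2/\beta)$. If $\beta\ge C\rho$, Theorem 2(a) gives the matching upper bound. Otherwise, use Theorem 2(b) with $\varphi(x)=C'\rho x$ for a large constant $C'$, which gives radius $O(\rho)$. ∎

## 2 Other Proofs

**Lemma 6** *Let $\mathcal N$ be a set of pairs $i<j$, and identify vectors indexed by $\mathcal N$ with symmetric $p\times p$ matrices. Let $x$ have density proportional to $\exp\{-\sum_e(|x_e|+a_ex_e)-g(x)\}$. Suppose that $g$ is Lipschitz and that, almost everywhere, $\|a\|_\infty+\|\nabla g\|_\infty\le3/4$ and $|\nabla g|\le\ell$. Then $\mathbb P(|x_e|>s)\le e^{-s/4}$ and, for an absolute constant $C$,*
$$\mathbb E\|x\|_2\le C\big(\sqrt p+\|a\|_2+p\|a\|_\infty^3+\ell\big).$$

**Proof.** Order the pairs, and let $\mathbb E_e$ denote expectation given the coordinates before $e$. The conditional density of $x_e$ is proportional to $e^{-|y|-a_ey-g_e(y)}$, where $g_e'(x_e)$ is the expectation of $\partial_eg$ given the coordinates up to and including $e$. The logarithm of this density decreases away from zero at rate at least $1/4$. This proves the tail bound, also conditionally.

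Let $m_e=\mathbb E_ex_e$. Integrating by parts against $1+|y|$ and against $y$ gives
$$m_e=-\mathbb E_e[(1+|x_e|)(a_e+g_e')],\qquad\mathbb E_e|x_e|=1-\mathbb E_e[x_e(a_e+g'_e)].$$
Hence
$$(1-a_e^2)m_e=-2a_e+\mathbb E_e[(a_ex_e-1-|x_e|)g_e'].$$
By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\sum_e\Big(m_e+\frac{2a_e}{1-a_e^2}\Big)^2\le C\,\mathbb E|\nabla g|^2\le C\ell^2 .$$
Since $a_e/(1-a_e^2)=a_e+O(|a_e|^3)$, the matrix $(m_e)$ has expected spectral norm at most $C(\|a\|_2+p\|a\|_\infty^3+\ell)$.

Let $\zeta_e$ be independent standard Laplace variables, independent of $x$. For $s\ge0$, the tail bound and $|m_e|\le4$ give
$$\mathbb E_e\big(\pm(x_e-m_e)-s\big)_+\le11e^{-s/4}\le\mathbb E(22\zeta_e-s)_+ .$$
So the conditionally centered variable $x_e-m_e$ is dominated by $22\zeta_e$ in convex order. Replacing the coordinates one at a time, from last to first, gives $\mathbb E\|(x_e-m_e)\|_2\le22\,\mathbb E\|\zeta\|_2$.

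By [12], a $p\times p$ matrix with independent centered entries and bounded fourth moments has expected spectral norm $O(\sqrt p)$. Apply this to the two triangular halves of $\zeta$. ∎

For a signed matching $\omega=(\mathcal M,\xi)$, let $x(\boldsymbol\Theta)\in\mathbb R^m$ list the entries $\theta_{k,e}$ with $e\in\mathcal M$.

**Lemma 7** *Let $p\ge6$, $0<s\le R$, $\gamma=s/R$, $\sigma>0$ and $\delta=4\sigma/s\le1$. Define*
$$\mathcal H_\omega=\{\boldsymbol\Theta:\langle\xi,x(\boldsymbol\Theta)\rangle\ge sm,\ |x(\boldsymbol\Theta)|\le R\sqrt m\}.$$
*Fix a probability measure $\mu$ and a set $\mathcal A_0$ of positive mass. Call a pair $e$ bad if $\mathbb E_\mu[K^{-1}|\boldsymbol\theta_e|^2\mid\mathcal A_0]>\sigma^2/2$, and suppose that at most $\gamma^2p^2/360$ pairs are bad. Then, for all but a fraction $2e^{-\gamma^2p/300}$ of the $\omega$, there is $\mathcal A\subset\mathcal A_0$ with*
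$$\mu(\mathcal A)\ge\tfrac12\mu(\mathcal A_0),\qquad\mu\big((1-\delta)\mathcal A+\delta\mathcal H_\omega\big)\le e^{-\gamma^2m/100}.$$

**Proof.** Let $j=\lceil\gamma^2p/12\rceil\le p/4$. Draw the edges of $\mathcal M$ sequentially. Each of the first $j$ is uniform over at least $p^2/8$ pairs. By exchangeability, the probability that $\mathcal M$ has at least $j$ bad edges is at most
$$\binom{\lfloor p/2\rfloor}{j}\Big(\frac{\gamma^2}{45}\Big)^j\le\Big(\frac{6e}{45}\Big)^j\le e^{-\gamma^2p/12}.$$

Fix any other matching. Let $y(\boldsymbol\Theta)$ be $x(\boldsymbol\Theta)$ with the coordinates on bad edges set to zero. At most $\gamma^2m/4$ coordinates are changed, so by Cauchy–Schwarz, $\langle\xi,y\rangle\ge sm/2$ on $\mathcal H_\omega$.

Set $\mathcal A=\mathcal A_0\cap\{|y|\le\sigma\sqrt m\}$. Markov's inequality gives $\mu(\mathcal A)\ge\mu(\mathcal A_0)/2$. On $(1-\delta)\mathcal A+\delta\mathcal H_\omega$,
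$$\langle\xi,y\rangle\ge-\sigma m+\frac{\delta sm}2=\sigma m,\qquad|y|\le(\sigma+\delta R)\sqrt m\le\frac{5\sigma\sqrt m}{\gamma}.$$
This set therefore lies in the cone
$$\mathcal K_\xi=\{\boldsymbol\Theta:\ y\ne0,\ \langle\xi,y\rangle\ge\gamma\sqrt m\,|y|/5\}.$$
By Hoeffding's inequality, a fixed $\boldsymbol\Theta$ lies in $\mathcal K_\xi$ with probability at most $e^{-\gamma^2m/50}$ over $\xi$. Fubini's theorem and Markov's inequality give $\mu(\mathcal K_\xi)\le e^{-\gamma^2m/100}$, except with probability $e^{-\gamma^2m/100}\le e^{-\gamma^2p/300}$. ∎
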